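# Optimal Compressed Gradient Descent: The Communication Complexity of Sketching under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much clients must transmit for a server to find an $\varepsilon$-stationary point of an $L$-matrix-smooth non-convex function, when each client reports once. For every family of admissible sketches and every matrix norm, we identify a constant $V$, the value of a convex program, that determines the answer. Compressed gradient descent with i.i.d. sketches and fixed matrix stepsizes needs communication $O(V\Delta/\varepsilon^4)$. In high effective dimension no algorithm does better, up to logarithms, whatever its memory or adaptivity. Two cases have closed forms. In the Euclidean norm, raw gradient coordinates achieve $V=\sigma^2\operatorname{tr}(L^2)$ for every $L$. When $L$ has large stable rank, no linear sketch or quantizer improves on this by more than a logarithm. In the determinant-normalized norms of det-CGD, single-coordinate messages have $V\asymp d\sigma^2(\det L\cdot\operatorname{per}L)^{1/d}$, where per is the permanent.

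## 1 Introduction

Li, Karagulyan and Richtárik [11] introduced det-CGD, which combines a random sketch of the gradient with a matrix stepsize adapted to the smoothness matrix. Their work leaves three questions open. Is a fixed sketch distribution with fixed stepsizes the right way to use a smoothness matrix, or can an adaptive method communicate much less? What can be gained in the Euclidean norm, which their determinant-normalized criterion does not control? Is compression still free when the smoothness matrix is not block diagonal?

We answer these questions for the problem $\min_{x\in\mathbb R^d}f(x)$ when every message comes from a new client, as in cross-device federated learning.

**Assumption 1 (Matrix smoothness).** The function $f$ is differentiable, $f(0)-f^{\inf}\le\Delta$, and for a known $L\succ0$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12h^\top Lh\qquad\text{for all }x,h.$$

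**Assumption 2 (Clients).** A client contacted at $x$ holds a fresh random vector $g$ with mean $\nabla f(x)$, whose covariance is $\preceq\Sigma$ for some $\Sigma\in\mathcal K$. Here $\mathcal K$ is a known compact convex set of positive semidefinite matrices that contains a positive definite one.

The main example is
$$\mathcal K_\sigma=\{\Sigma\succeq0:\operatorname{tr}(L^{-1}\Sigma)\le\sigma^2\}.$$
Section 5 relates it to the heterogeneity assumption of [11].

Let $\mathcal S$ be a finite family of *sketches*. These are matrices of full row rank with $d$ columns, and their rows together span $\mathbb R^d$. Sketch $S$ has a cost $c(S)\ge1$. The family may consist, for example, of the coordinate subsets of size at most $k$, or of the layers of a network.

An *algorithm* repeatedly chooses $x$ and $S\in\mathcal S$, pays $c(S)$, and receives $Sg$. It may be randomized and may use the whole history. Fix $Q\succ0$. The *communication complexity* $\mathsf C(\varepsilon)$ is the infimum of the worst-case expected cost over all algorithms whose output satisfies $\mathbb E\|\nabla f(\hat x)\|_Q^2\le\varepsilon^2$ on every instance.

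### 1.1 Related work

Safaryan et al. [15] used smoothness matrices to design compressors for convex problems; their clients multiply by matrices derived from $L$. CORE [17] uses dense random projections. The non-convex theory is due to [11], building on [10]. The variance-reduced methods det-MARINA and det-DASHA [12] reach $\varepsilon^{-2}$ rates by revisiting the same clients, which our model excludes.

Arjevani et al. [5] proved the $\varepsilon^{-4}$ lower bound for uncompressed gradients and scalar smoothness, extending Carmon et al. [7]. Their noise is tailored to the hard function, and their bound does not measure the effect of a sketch. Huang et al. [9] give lower bounds for a worst-case compressor and zero-respecting algorithms. Acharya et al. [2] treat adaptively chosen compressors for convex objectives. More recently, Peng et al. [14] proved a deterministic lower bound for noiseless gradient projections, and Tao et al. [16] separated Muon from SGD under structured noise without compression. Noiseless lower bounds in fixed dimension appear in [1]. To our knowledge, no earlier result determines the non-convex complexity for a prescribed smoothness matrix and a prescribed sketch family.

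We borrow the following tools:

- the chain function, random rotation and soft projection of [7], and the smooth frontier indicator of [5];
- Fisher-information arguments from [4, 6];
- sketch-dependent steps of sketch-and-project type [8], and a determinantal identity from [13];
- the approximation of the permanent in [3].

### 1.2 Contributions

- We characterize $\mathsf C(\varepsilon)$ up to logarithms for arbitrary $L,Q,\mathcal S,\mathcal K$ of high effective dimension (Theorems 1 and 2). A memoryless method with non-adaptive sketches is optimal.
- We construct a hard function that withstands arbitrary adaptive measurements, linear or quantized, under additive Gaussian noise (Lemma 1). Its dimension can be an arbitrarily small power of $1/\varepsilon$.
- We show that coordinate sparsification is free in the Euclidean norm for every $L$ (Theorem 3).
- We find the best determinant-normalized norm and stepsize for Rand-1, and prove that det-CGD1 with this stepsize is optimal among all algorithms that receive one coordinate per client (Theorem 4).

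| Messages | Norm | Coefficient of $\Delta/\varepsilon^4$ | Gap to the lower bound |
|---|---|---|---|
| Any family $\mathcal S$ | any $Q$ | $V$ | $\log^6d$ |
| Coordinate subsets | Euclidean | $\sigma^2\operatorname{tr}(L^2)$ | $\log d$, also against quantizers |
| One coordinate | best $Q$ with $\det Q=1$ | $d\sigma^2(\det L\operatorname{per}L)^{1/d}$ | $\log^6d$ |
| Rand-1, scalar analysis [10] | Euclidean | $d\sigma^2\lambda_{\max}^2(L)$ | upper bound only |

*Table 1. Communication up to constants. The last three rows use $\mathcal K_\sigma$. The lower bounds hold under the hypotheses of Sections 3 and 4.*

### 1.3 Preliminaries

We write $\|v\|_Q^2=v^\top Qv$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. The stable rank is $\operatorname{sr}(L)=\operatorname{tr}(L^2)/\lambda_1(L)^2$. For $\Sigma\succ0$ put $\Sigma_S^+=S^\top(S\Sigma S^\top)^{-1}S$. For nonempty $J\subseteq[d]$, the sketch $S_J$ selects the coordinates in $J$ and costs $|J|$. The letters $c,C$ denote positive constants, with subscripts showing what they depend on.

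## 2 The algorithm

A *design* assigns to each sketch a weight $p_S\ge0$ and a stepsize matrix $D_S$ of the same shape as $S^\top$. Define
$$\bar c=\sum_Sp_Sc(S),\qquad A=\sum_Sp_SD_SS,\qquad H=\sum_Sp_SS^\top D_S^\top LD_SS,\qquad W=\max_{\Sigma\in\mathcal K}\operatorname{tr}(H\Sigma).$$
The design is *feasible* if $A+A^\top\succeq2Q$. Its *value* is $\bar cW$.

Replacing $(p_S,D_S)$ by $(\alpha p_S,D_S/\alpha)$ changes neither feasibility nor value. We can therefore normalize to $\bar c=1$, which gives $\sum_Sp_S\le1$. Starting from $x^0=0$, the method draws $S^k=S$ with probability $p_S$, contacts a client at $x^k$, and sets
$$x^{k+1}=x^k-\gamma D_{S^k}S^kg^k.\tag{opt-CGD}$$
With the remaining probability it does nothing. It outputs a uniformly random one of $x^0,\dots,x^{K-1}$.

The method det-CGD1 of [11] corresponds to $D_SS=DT_S$, with one matrix $D$ and an unbiased sketch $T_S$. Here the stepsize may depend on the sketch. Only the server uses it.

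## 3 Main results

For nonzero $X\succeq0$ and positive definite $\Sigma\in\mathcal K$, define
$$h(X,\Sigma)=\max_{S\in\mathcal S}\frac{\operatorname{tr}(XL^{-1}X\,\Sigma_S^+)}{c(S)},\qquad\qquad V=\sup_{X,\Sigma}\frac{\operatorname{tr}(QX)^2}{h(X,\Sigma)}.\tag{1}$$
One can read $X$ as the covariance of an unknown gradient. Then $\operatorname{tr}(QX)$ is its squared size, and $h$ measures the descent that one unit of communication can buy.

### 3.1 Optimal matrix stepsizes

**Assumption 3.** If $\|v\|_Q\le\varepsilon$, then $vv^\top\preceq\Sigma$ for some $\Sigma\in\mathcal K$.

This says that the target accuracy is below the noise level. For $\mathcal K_\sigma$ it holds when $\varepsilon^2\le\sigma^2\lambda_d(QL)$.

**Theorem 1.** *The infimum of the values of feasible designs equals $V$. Under Assumptions 1–3, run opt-CGD with a normalized feasible design, $\gamma=\varepsilon^2/(2W)$ and $K=\lceil4W\Delta/\varepsilon^4\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|_Q^2\le\varepsilon^2$, and the expected cost is $K$. Hence*
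$$\mathsf C(\varepsilon)\le\frac{4V\Delta}{\varepsilon^4}+1.$$

Finding the best normalized design is a convex program in the variables $(p_S,p_SD_S)$.

### 3.2 No algorithm does better

Fix any $a\ge2$. The lower bounds hold when the parameters are polynomially related to the dimension.

**Assumption 4 (Polynomial regime).** For a sufficiently large $C_a$,
$$d\ge C_a,\qquad C_a\le\frac{\Delta\lambda_d(QL)}{\varepsilon^2}\le\frac{\Delta\lambda_1(QL)}{\varepsilon^2}\le d^a,\qquad\frac{V\Delta}{\varepsilon^4}\le d^a.$$

For $\mathcal K_\sigma$ with $\sigma^2\ge\Delta$, this implies Assumption 3.

**Theorem 2.** *Under Assumption 4, for every pair $(X,\Sigma)$ in (1) and every integer $r$ with $d^{1/a}\le r\le d$,*
$$\mathsf C(\varepsilon)\ge\frac{c_a}{\log^4d}\cdot\frac{\big(r\,\lambda_r(QX)\big)^2}{h(X,\Sigma)}\cdot\frac{\Delta}{\varepsilon^4}.$$
*The hard functions satisfy $-L\preceq\nabla^2f\preceq L$, and the noise is additive $N(0,\Sigma)$.*

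Define the *effective dimension* $d_{\rm eff}$ as the supremum of $\operatorname{tr}(QX)/\lambda_1(QX)$ over the pairs whose ratio in (1) is at least $V/2$.

**Corollary 1.** *Under Assumptions 3 and 4, if $d_{\rm eff}\ge d^{2/a}$, then*
$$\frac{c_a}{\log^6d}\cdot\frac{V\Delta}{\varepsilon^4}\;\le\;\mathsf C(\varepsilon)\;\le\;\frac{4V\Delta}{\varepsilon^4}+1.$$

Thus momentum, server memory, adaptive stepsizes and adaptive sketches together save at most a polylogarithmic factor.

The difficulty in Theorem 2 is that Gaussian noise leaks a little information about a hidden direction at every query. An algorithm can amplify a weak estimate by taking a long step. Our construction therefore separates progress along a chain from the estimation problems. Each link of the chain is locked by its own estimation problem, posed in a shared workspace where long steps do not help.

## 4 Leveraging the smoothness matrix

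In this section $\mathcal K=\mathcal K_\sigma$.

### 4.1 Compression for free in the Euclidean norm

Put $G=L^3$ and $\kappa=\int_0^\infty t(1+t^3)^{-1}dt$. For nonempty $J\subseteq[d]$ define
$$p_J=\frac1\kappa\int_0^\infty\frac{t^{-3|J|}\det G_{JJ}}{\det(I+t^{-3}G)}\,t\,dt,\qquad D_J=LS_J^\top G_{JJ}^{-1}.\tag{2}$$
The weights are a mixture of determinantal point processes.

**Theorem 3.** *Let $Q=I$.*

1. *For the family of all coordinate subsets and every $L\succ0$, we have $V=\sigma^2\operatorname{tr}(L^2)$. The design (2) attains this value. Its messages contain at most $\operatorname{sr}(L)$ coordinates on average.*
2. *Let Assumption 4 hold with this $V$, and let $\operatorname{sr}(L)\ge d^{1/a}$. Allow the server to request from each client either any $k$ linear functionals of $g$ at cost $k$, or any $b$-bit function of $g$ at cost $b$. Every algorithm still has worst-case expected cost at least*
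$$\frac{c_a}{\log d}\cdot\frac{\sigma^2\operatorname{tr}(L^2)\,\Delta}{\varepsilon^4}.$$
3. *For the family of coordinate subsets of size at most $k$, we have $d_{\rm eff}\ge\sqrt{\operatorname{sr}(L)/2}$ for every $k\ge1$.*

So clients that do not know $L$ and only copy entries of $g$ do as well as clients that apply arbitrary dense sketches. Part 3 gives an easily checked condition for Corollary 1 at every message size.

**Example.** Let $L=I+d^{-1/2}\mathbf 1\mathbf 1^\top$. The design (2) has value at most $4\sigma^2d$. Every feasible design of det-CGD1 form with a diagonal unbiased sketch has value at least $\sigma^2d^{3/2}$. Under Assumption 4, every algorithm that receives one coordinate per client pays at least $c_a\sigma^2d^{3/2}\Delta/(\varepsilon^4\log^4d)$. Both the sketch-dependent stepsize and the message size can therefore matter by a factor of about $\sqrt d$.

### 4.2 Determinant normalization and the permanent

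The criterion of [11] lets the method choose any norm with $\det Q=1$. Let $\Lambda$ be the diagonal matrix of least determinant with $\Lambda\succeq L$, and put $\nu=(\det L\det\Lambda)^{1/d}$. Anari et al. [3, Theorem 1] prove
$$\operatorname{per}L\le\det\Lambda\le e^{(1+\gamma_E)d}\operatorname{per}L,$$
where $\gamma_E$ is Euler's constant. Thus $\nu$ is within a factor 5 of $(\det L\operatorname{per}L)^{1/d}$.

**Theorem 4.** *Let $\mathcal S$ consist of the $d$ single coordinates.*

1. *The minimum of $V$ over $\det Q=1$ equals $d\sigma^2\nu$. It is attained at the positive definite solution $Q_*$ of $Q_*LQ_*=\nu\Lambda^{-1}$. An optimal design is det-CGD1 with Rand-1 and a stepsize proportional to $Q_*$.*
2. *Suppose $\lambda_1(L)\le d^a\lambda_d(L)$. For every $Q$ with $\det Q=1$ for which Assumption 4 holds,*
$$\mathsf C(\varepsilon)\ge\frac{c_a}{\log^6d}\cdot\frac{d\sigma^2\nu\Delta}{\varepsilon^4}.$$

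## 5 The distributed setting of det-CGD

In [11], heterogeneity is measured through function values. Suppose that, in place of Assumption 2, a client holds an unbiased gradient $g=\nabla f_\xi(x)$. Here $f=\mathbb Ef_\xi$, each $f_\xi$ is $L$-matrix-smooth, and $f^{\inf}-\mathbb Ef_\xi^{\inf}\le\Delta^{\inf}$.

**Proposition 1.** *Let $\Delta^{\inf}\ge2\Delta$, and compute $V$ with $\mathcal K_\sigma$ for $\sigma^2=\Delta^{\inf}$. Then $\mathsf C(\varepsilon)\le16V\Delta/\varepsilon^4+1$ for every $\varepsilon>0$. The lower bounds of Theorem 3(2), and of Theorem 4(2) for $Q=Q_*$, hold in this model too.*

Under the hypotheses of Theorem 3(2), the Euclidean complexity in this model is therefore $\operatorname{tr}(L^2)\Delta\Delta^{\inf}/\varepsilon^4$, up to one logarithm.

## 6 Conclusion

### 6.1 Limitations

The lower bounds lose logarithmic factors and require a polynomial regime with high effective dimension. Each client reports on a single gradient, so the bounds do not cover local training or variance reduction over returning clients. We count uplink communication only, and our upper bounds count real numbers. The server must know $L$ and may perform dense linear algebra.

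### 6.2 Future work

We do not know which logarithms in Corollary 1 are necessary. It would also be useful to have an explicit optimal design for each fixed message size $k$, and to approximate (2) without factorizing $L$.

# Appendix

## A Proof of Theorem 1

**Duality.** For a normalized design put $\mathcal L=2\operatorname{tr}(AX)-\operatorname{tr}(H\Sigma)$. For $\Sigma\succ0$, its maximum over the stepsizes is attained at $D_S=L^{-1}XS^\top(S\Sigma S^\top)^{-1}$ and equals $\sum_Sp_S\operatorname{tr}(XL^{-1}X\Sigma_S^+)$. The supremum of this over the weights is $h(X,\Sigma)$.

Take a feasible design and multiply its stepsizes by $\gamma>0$. This gives $2\gamma\operatorname{tr}(QX)-\gamma^2W\le h(X,\Sigma)$. Optimizing over $\gamma$ shows $W\ge V$. Feasible designs exist because the rows of the sketches span $\mathbb R^d$, so $V<\infty$.

For the converse, fix a positive definite $\Sigma_0\in\mathcal K$ and $\delta\in(0,1)$. Let $(X,\Sigma)$ range over the compact convex set
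$$\{X\succeq0:\operatorname{tr}(QX)=1\}\times\big((1-\delta)\mathcal K+\delta\Sigma_0\big).$$
On this set $h\ge1/V$. The function $\mathcal L$ is linear in $(X,\Sigma)$. It is concave in $(p_S,p_SD_S)$ for $p_S>0$, because the perspective of a convex quadratic is convex. By Sion's minimax theorem, some design has $\mathcal L\ge(1-\delta)/V$ on the whole set.

Let $\alpha$ be the largest number with $A+A^\top\succeq2\alpha Q$. Then
$$2\alpha\ge(1-\delta)(W+1/V)\ge2(1-\delta)\sqrt{W/V},$$
and $\alpha>0$. Dividing the stepsizes by $\alpha$ gives a feasible design of value at most $V/(1-\delta)^2$.

**Convergence.** Assumption 3 gives $H\preceq WQ/\varepsilon^2$. By smoothness and feasibility,
$$\begin{aligned}\mathbb E[f(x^{k+1})\mid x^k]&\le f(x^k)-\gamma\|\nabla f(x^k)\|_Q^2+\frac{\gamma^2W}2\Big(\frac{\|\nabla f(x^k)\|_Q^2}{\varepsilon^2}+1\Big)\\&=f(x^k)-\frac{3\gamma}4\|\nabla f(x^k)\|_Q^2+\frac{\gamma\varepsilon^2}4.\end{aligned}$$
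Summing gives $\mathbb E\|\nabla f(\hat x)\|_Q^2\le4\Delta/(3\gamma K)+\varepsilon^2/3\le\varepsilon^2$. Each iteration has expected cost 1. ∎

## B The hard function

Let $\ell\ge1$ and $0<\eta\le1$. An *$\ell$-puzzle of slope $\eta$* on $\mathbb R^p$ is a random smooth function $P(z)=\frac12\|z\|^2+\tilde P(z)$, every realization of which satisfies:

- **(P1)** $|\tilde P|$, $\|\nabla\tilde P\|$ and $\|\nabla^2\tilde P\|_{\rm op}$ are at most $\ell$ everywhere.
- **(P2)** $\|\nabla P(z)\|\ge\eta$ whenever $P(z)\ge-2$.

A randomized *player* makes adaptive queries. A query specifies a point $z$ and a matrix $M$ with $1+p$ columns, and generates
$$Y=M\,(P(z),\nabla P(z))+\zeta,$$
where $\zeta$ is a fresh standard Gaussian vector. The player chooses one of two kinds of answer:

- $Y$ itself, at price $\|M\|_F^2$;
- a function of $Y$ of its choice with at most $2^b$ values, at price $b\|M\|_{\rm op}^2$.

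The player *wins* if some query point has $P(z)<-1$. The puzzle *resists budget $\mathcal B$* if every player whose total price never exceeds $\mathcal B$ wins with probability at most $1/8$.

We use one observation repeatedly. Suppose that the value and gradient of one function equal a known vector plus a known matrix $T$ applied to the value and gradient of another. Then a query to the first is simulated by a query to the second, at no more than $\|T\|_{\rm op}^2$ times the price.

**Lemma 1.** *For every $\alpha\ge1$ there are $c,\ell,p_0$ with the following property. If $p\ge p_0$ and $p^{-\alpha}\le\eta\le c$, then some $\ell$-puzzle of slope $\eta$ on $\mathbb R^p$ resists budget $cp^2\eta^{-4}$ against players making at most $p^\alpha$ queries.*

In the next two lemmas, $m$ exceeds a universal constant and players make at most $K\le\exp(m^{1/4})$ queries.

Fix a smooth, concave, nondecreasing $\psi$ with $\psi(s)=s$ on $[0,1]$ and $\psi$ constant on $[2,\infty)$. Put $\rho_R(x)=R\,\psi(\|x\|/R)\,x/\|x\|$. This map is the identity on the ball of radius $R$, and
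$$\|\rho_R\|\le2R,\qquad\|D\rho_R\|\le1,\qquad\|D^2\rho_R\|\le C/R.$$

### B.1 One estimation problem

**Lemma 2.** *There is a $C$-puzzle of slope 1 on $\mathbb R^m$ that resists budget $cm^2$.*

*Proof.* Let $u\sim N(0,16I/m)$, conditioned on $3\le\|u\|\le5$. This event has probability at least $1/2$. Put
$$P(z)=\tfrac12\|z\|^2-\langle u,\rho_6(z)\rangle.$$
Property (P1) is clear. If $\|z\|\ge6$, then $\|\nabla P\|\ge1$. If $\|z\|<6$, then $P=\frac12\|z-u\|^2-\frac12\|u\|^2$, so $P\ge-2$ forces $\|\nabla P\|^2\ge5$. This proves (P2).

It suffices to bound the winning probability by $1/16$ for unconditioned $u$ and a deterministic player. Each $Y$ is a known vector plus $Bu+\zeta$, where $B=MT$ and $\|T\|_{\rm op}^2\le12^2+1$.

Consider the score of an answer, meaning the gradient in $u$ of its conditional log-likelihood. For an exact answer it is $B^\top\zeta$, with second moment $\|B\|_F^2$. For a quantized answer it is $B^\top\mathbb E[\zeta\mid\text{answer}]$. For an event $\mathcal E$ and $v=\mathbb E[\zeta\mid\mathcal E]$, Jensen's inequality gives $e^{\|v\|^2}\le e^{\|v\|^2/2}/\Pr(\mathcal E)$. Hence $\|v\|^2\le2\ln(1/\Pr(\mathcal E))$, and the second moment of the score is at most $2b\ln2\,\|B\|_{\rm op}^2$.

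Given $u$, the scores are martingale differences. Their sum therefore has second moment at most $290\mathcal B$. Apply the Gaussian logarithmic Sobolev inequality to the posterior of $u$ and average over transcripts:
$$I(u;\text{transcript})\le\frac12\cdot\frac{16}m\cdot290\,\mathcal B.$$

Winning requires $\langle u,\rho_6(z)\rangle>1$ at some query. If $u$ were independent of the transcript, this would have probability at most $Ke^{-m/4608}$. Data processing for relative entropy gives
$$\Pr(\text{win})\le\frac{2320\,\mathcal B/m+\ln2}{m/4608-\ln K}.$$
This is at most $1/16$ for $\mathcal B=cm^2$. ∎

### B.2 Locking a chain

**Lemma 3.** *Suppose an $\ell$-puzzle of slope $\eta$ on $\mathbb R^p$ resists budget $\mathcal B$. Let $n$ be an integer with $120\le n\le\sqrt m$. Then some $C_\ell$-puzzle of slope $c_\ell\eta/\sqrt n$ on $\mathbb R^{m+p}$ resists budget $c_\ell n^2\mathcal B$.*

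*Proof.* **Construction.** Let $\Gamma_{u,v}$ be a smooth nondecreasing function equal to 0 on $(-\infty,u]$ and to 1 on $[v,\infty)$. Set
$$\Psi=\Gamma_{1/2,1},\qquad\beta=2\Gamma_{1/4,1/2},\qquad\Gamma=\Gamma_{1,2},\qquad\Theta=1-\Gamma_{0,1},\qquad\chi=\Gamma_{-2,-1}.$$
Let $\Phi=7+4\arctan$. Then $0<\Phi<14$ and $\Phi'>0$. Also $\Phi'\ge2$ on $[-1,1]$, while $\Phi>10$ and $\Phi'\le2$ on $[1,\infty)$.

For $y\in\mathbb R^n$, with the convention $y_0=1$, define
$$\tau_t=\sum_{s=t}^n\beta(y_s),\qquad\phi_t=\Psi(y_{t-1})\Phi(y_t),\qquad\mu_t=\Theta(\tau_t)\phi_t,\qquad\omega_t=\Gamma(\tau_{t-1})-\Gamma(\tau_t).$$
The weights $\omega_t$ are nonnegative and sum to at most 1.

Take independent copies $P_1,\dots,P_n$ of the puzzle and an independent, uniformly random orthonormal system $w_1,\dots,w_n\in\mathbb R^m$. For a large universal $C_1$, put $R=C_1\sqrt n$, $\theta=1/(C_1\ell)$ and $y_t=\langle w_t,\rho_R(x)\rangle$. Define
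$$F(x,z)=\tfrac12\|x\|^2+\tfrac\theta2\|z\|^2+\underbrace{\sum_{t=1}^n\Big[-\phi_t+\mu_t\,\chi(P_t(z))+\theta\,\omega_t\tilde P_t(z)\Big]}_{\mathcal G(y,z)}.$$
The first term in the bracket is a link of the chain. The second cancels the next unknown link until its puzzle is solved. The third places that puzzle in the workspace $z$.

The sets $Z_t=\{y:y_{t-1}\ge\frac12,\ \tau_t\le1\}$ are closed and disjoint. The function $\mu_t$ vanishes outside $Z_t$. On $Z_t$ we have $\omega_t=1$ and $\omega_s=0$ for $s\ne t$.

**Derivative bounds.** We claim that for every unit $v\in\mathbb R^n$ (with $v_0=0$) and $k=0,1,2$,
$$\sum_t\big(|\partial_v^k\mu_t|+|\partial_v^k\omega_t|\big)\le C.\tag{3}$$
Since $\beta\ge0$ has bounded second derivative, $\beta'^2\le C\beta$. So $\tau_t$ has bounded gradient wherever $\tau_t\le2$. Its Hessian is diagonal and bounded. As the sets $Z_t$ are disjoint, this proves the claim for $\mu_t$.

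If $\tau_t\ge2$, then $\omega_t$ and its derivatives vanish. Otherwise write
$$\omega_t=\beta(y_{t-1})\int_0^1\Gamma'\big(\tau_t+s\beta(y_{t-1})\big)\,ds.$$
This gives $|\partial_v^k\omega_t|\le C(\beta(y_{t-1})+v_{t-1}^2)$. The sum of $\beta(y_{t-1})$ over the indices with $\tau_t<2$ is at most 4. This proves (3).

The Hessian of $\sum_t\phi_t$ is tridiagonal with bounded entries. The derivatives of $\chi(P_t(z))$ vanish unless $\|z\|^2\le2\ell$, so those of order at most two are bounded by $C_\ell$. Together with (3) and $\theta\ell\le1$, this gives
$$|\mathcal G|\le Cn,\qquad\|\nabla_y\mathcal G\|\le C\sqrt n,\qquad\|\nabla_z\mathcal G\|+\|\nabla^2\mathcal G\|_{\rm op}\le C_\ell,\tag{4}$$
where $C$ does not depend on $C_1$. The same bounds hold in the variables $(x,z)$, because $\|D^2\rho_R\|\le C/R$.

**Slope.** We show that $F(x,z)\ge-2n$ implies $\|\nabla F\|\ge\theta\eta$.

If $\|x\|\ge R$, then (4) gives $\|\nabla_xF\|\ge1$. If $y\in Z_t$ and $P_t(z)\ge-2$ for some $t$, then
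$$\nabla_zF=\big(\theta+\mu_t\chi'(P_t)\big)\nabla P_t,$$
which has norm at least $\theta\eta$.

In all other cases $\rho_R(x)=x$, and the terms $\mu_t\chi(P_t)$ contribute nothing to $\nabla_xF$. By (3),
$$\nabla_xF=x-\sum_t\big[\Psi(y_{t-1})\Phi'(y_t)+\Psi'(y_t)\Phi(y_{t+1})\big]w_t+e,\qquad\|e\|\le C\theta\ell\le\tfrac12,$$
where the second summand is absent for $t=n$. There are two possibilities.

- Some $y_t<1$. For the first such $t$, we get $\langle w_t,\nabla_xF\rangle\le y_t-\Phi'(y_t)+\frac12\le-\frac12$.
- All $y_t\ge1$. Then all $\mu_t$ and $\omega_t$ vanish, so $\nabla_zF=\theta z$. Also $\|\nabla_xF\|\ge\|x\|-2\sqrt n-\frac12$. Since $\sum_t\phi_t\ge10n$, the condition $F\ge-2n$ gives $\|x\|^2+\theta\|z\|^2\ge16n$. Hence $\|x\|\ge3\sqrt n$ or $\|z\|\ge1$, and either suffices.

**Locality.** Let $F_t$ be the sum of three parts: the two quadratics, the terms of $\mathcal G$ with index less than $t$ evaluated at $y_t=\dots=y_n=0$, and
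$$\theta\,\Gamma(\beta(y_{t-1}))\,\tilde P_t(z).$$
It depends only on $w_1,\dots,w_{t-1}$ and $P_1,\dots,P_t$. Given all of these except $P_t$, the vector $(F_t,\nabla F_t)$ is an affine function of $(P_t(z),\nabla P_t(z))$. Its linear part has norm at most $C\theta\le1$.

On the open set where $y_s<\frac14$ for all $s\ge t$, we have $F-F_t=-\phi_t(1-\chi(P_t))$. Therefore
$$y_s<\tfrac14\text{ for all }s\ge t\ \text{ and }\ P_t(z)\ge-1\quad\Longrightarrow\quad(F,\nabla F)=(F_t,\nabla F_t).\tag{5}$$
Put $n'=\lfloor n/15\rfloor\ge8$. For $t\le n'$ we have $F_t\ge-14(t-1)-1\ge-n$.

**Hardness.** Consider a player that queries $F$ with budget $n'\mathcal B/2$. Run it in a modified game with a state $t$, initially 1. On a query at $(x,z)$, increase $t$ for as long as $t\le n'$ and $P_t(z)<-1$. If then $t>n'$, abort. Otherwise answer using $F_t$.

Call a query *lucky* if it is issued in state $t$ and has $y_s\ge\frac14$ for some $s\ge t$. The history before such a query involves $w_1,\dots,w_n$ only through $w_1,\dots,w_{t-1}$. Conditionally, each later $w_s$ is uniform on the unit sphere of a space of dimension at least $m/2$. The spherical cap bound and a union bound give
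$$\Pr(\text{some query is lucky})\le Kn\exp\big(-m/(256R^2)\big)\le\tfrac1{16}.$$
Here we used $R^2\le C_1^2\sqrt m$ and $\ln K\le m^{1/4}$.

Call state $t$ *cheap* if it is left after the queries answered in it have cost at most $\mathcal B$. Condition on all $w_s$, on $P_1,\dots,P_{t-1}$, and on the history up to entering state $t$. The puzzle $P_t$ still has its original law. By the affine dependence above, play in state $t$ is simulated by a player against $P_t$ at no greater price. Stop this player when its next query would exceed $\mathcal B$, and submit that last point with $M=0$. If state $t$ is cheap, this player wins. So state $t$ is cheap with conditional probability at most $1/8$.

An abort requires at least $n'/2$ cheap states. Its probability is thus at most $2^{n'}8^{-n'/2}\le1/16$.

Without a lucky query or an abort, (5) shows that the modified game agrees with the true one, and every query has $F\ge-n$. Hence the player finds a point with $F<-n$ with probability at most $1/8$.

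**Rescaling.** Put
$$P'(x,z)=\tfrac1nF\big(\sqrt n\,x,\sqrt{n/\theta}\,z\big).$$
By (4), it satisfies (P1) with a constant $C_\ell$. It satisfies (P2) with slope $\theta\eta/\sqrt n$. The map from $(F,\nabla F)$ to $(P',\nabla P')$ has squared norm at most $1/(n\theta)$. So $P'$ resists budget $n\theta n'\mathcal B/2\ge\theta n^2\mathcal B/60$. ∎

### B.3 Proof of Lemma 1

Put $j=\lceil6\alpha\rceil$ and $m=\lfloor p/(j+1)\rfloor$. For large $p$ we have $p^\alpha\le\exp(m^{1/4})$. Start with Lemma 2 in dimension $p-jm\ge m$, and apply Lemma 3 $j$ times with the same $n$. This gives a $C_j$-puzzle on $\mathbb R^p$ of slope $c_jn^{-j/2}$ that resists budget $c_jm^2n^{2j}$, where $c_j\le1$.

Choose $n=\lfloor(c_j/\eta)^{2/j}\rfloor$. Then $n\ge120$ when $\eta\le c$, and $n\le p^{1/3}\le\sqrt m$ when $p$ is large. The slope is at least $\eta$ and the budget is at least $cp^2\eta^{-4}$. ∎

## C Proofs of Theorem 2 and Corollary 1

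Put $\tilde Q=L^{1/2}QL^{1/2}$ and $\tilde X=L^{-1/2}XL^{-1/2}$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\tilde Q$. Let
$$\varsigma=\lambda_r(QX)=\lambda_r(\tilde X^{1/2}\tilde Q\tilde X^{1/2}).$$
We may assume $\varsigma>0$.

**Step 1: a subspace.** Put $B=\lceil\log_2(4\lambda_+/\lambda_-)\rceil\le C_a\log d$ and $t_b=2^{-b}\varsigma/\lambda_-$. Split $\mathbb R^d$ into spectral subspaces of $\tilde X$:

- $E_0$ for the interval $[t_0,\infty)$;
- $E_b$ for $[t_b,2t_b)$, where $1\le b\le B$;
- $E_\infty$ for $[0,t_B)$.

Let $E_0'=E_0$. For $1\le b\le B$, compress $\tilde Q$ to $E_b$, and let $E_b'$ be the span of its eigenvectors with eigenvalue at least $\varsigma/(16Bt_b)$.

Suppose $\|w\|=1$ and $\tilde X^{1/2}w$ is orthogonal to every $E_b'$. Write $w_b$ for the component of $w$ in $E_b$. Then
$$\|\tilde X^{1/2}w\|_{\tilde Q}\le\sum_{b=1}^B\sqrt{\frac{\varsigma}{8B}}\,\|w_b\|+\sqrt{\lambda_+t_B}\le\sqrt{\varsigma/8}+\sqrt{\varsigma/4}<\sqrt\varsigma.$$
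By the Courant–Fischer theorem, $\sum_b\dim E_b'\ge r$.

Choose $E=E_b'$ of largest dimension $p$, and let $U\in\mathbb R^{d\times p}$ be an orthonormal basis of it. Put $t=t_b$ and $q=\lambda_{\min}(U^\top\tilde QU)\in[\lambda_-,\lambda_+]$. Then
$$p\ge\frac r{B+1}\ge d^{1/(2a)},\qquad qt\ge\frac\varsigma{16B},\qquad t^2UU^\top\preceq\tilde X^2.\tag{6}$$

**Step 2: the instance.** Apply Lemma 1 with $\alpha=2a(a+1)$ and $\eta=4\ell\varepsilon/\sqrt{q\Delta}$. Assumption 4 puts $\eta$ in the allowed range, and $p^\alpha\ge d^{a+1}$. Define
$$f(x)=\frac\Delta{2\ell}\,P\Big(\frac{U^\top L^{1/2}x}{\sqrt\Delta}\Big).\tag{7}$$
By (P1), $-L\preceq\nabla^2f\preceq L$ and $f(0)-f^{\inf}\le\Delta$. Also $\nabla f=\frac{\sqrt\Delta}{2\ell}L^{1/2}U\nabla P$. By (P2), $\|\nabla f(x)\|_Q\ge2\varepsilon$ whenever the corresponding value of $P$ is at least $-1$.

**Step 3: from cost to price.** Suppose each unit of communication can be simulated by puzzle queries at price at most $\varpi$. We claim that a correct algorithm has worst-case expected cost
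$$N\ge\min\Big\{d^a,\ \frac{c_a\,p^2q^2\Delta^2}{\varpi\,\varepsilon^4}\Big\}.\tag{8}$$
Assume not. Stop the algorithm before its cost exceeds $4N$, and submit its output as a last query with $M=0$. This player makes at most $4N+1\le d^{a+1}$ queries and pays at most $4N\varpi\le cp^2\eta^{-4}$.

By Markov's inequality and Lemma 1, with probability at least $5/8$ the algorithm is not stopped and does not win. Averaged over $P$, its output then has $\mathbb E\|\nabla f(\hat x)\|_Q^2\ge\frac58\cdot4\varepsilon^2$. This contradicts correctness.

**Step 4: the price of a sketch.** Let $g=\nabla f(x)+N(0,\Sigma)$. Observing $Sg$ is equivalent to observing $M\nabla P+\zeta$, where
$$M=\frac{\sqrt\Delta}{2\ell}(S\Sigma S^\top)^{-1/2}SL^{1/2}U.$$
By (6),
$$\|M\|_F^2\le\frac\Delta{t^2}\operatorname{tr}\big(\tilde X^2L^{1/2}\Sigma_S^+L^{1/2}\big)=\frac\Delta{t^2}\operatorname{tr}(XL^{-1}X\Sigma_S^+)\le\frac{\Delta\,h(X,\Sigma)}{t^2}\,c(S).$$
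Use (8) with $\varpi=\Delta h/t^2$, and note that $pqt\ge r\varsigma/(32B^2)$. The bound claimed in Theorem 2 is at most $V\Delta/\varepsilon^4\le d^a$, so the minimum in (8) causes no loss. This proves Theorem 2. ∎

**Proof of Corollary 1.** Take a pair whose ratio in (1) is at least $V/2$ and for which $\operatorname{tr}(QX)\ge\frac12d^{2/a}\lambda_1(QX)$. Choose $r$ to maximize $r\lambda_r(QX)$. Summing the harmonic series gives
$$r\lambda_r(QX)\ge\frac{\operatorname{tr}(QX)}{1+\ln d}.$$
In particular $r\ge d^{1/a}$. Apply Theorems 1 and 2. ∎

## D Proofs for Sections 4 and 5

### D.1 Proof of Theorem 3

**Part 1.** Write $G_J^+=S_J^\top G_{JJ}^{-1}S_J$. For $s>0$, the numbers $s^{-|J|}\det G_{JJ}/\det(I+G/s)$ form a probability distribution on the subsets of $[d]$. Under this distribution,
$$\mathbb E[G_J^+]=(G+sI)^{-1},$$
where the empty set contributes zero [13, Theorem 1].

Put $s=t^3$ and use $\int_0^\infty t(\lambda^3+t^3)^{-1}dt=\kappa/\lambda$. This gives $\sum_Jp_JG_J^+=L^{-1}$. Since $G_J^+GG_J^+=G_J^+$ and $\operatorname{tr}(GG_J^+)=|J|$, we obtain
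$$A=L\sum_Jp_JG_J^+=I,\qquad H=\sum_Jp_JG_J^+L^3G_J^+=L^{-1},\qquad\bar c=\operatorname{tr}(GL^{-1})=\operatorname{tr}(L^2).$$
So the design is feasible, $W=\sigma^2$, and its value is $\sigma^2\operatorname{tr}(L^2)$.

At parameter $t$, the set is nonempty with probability at least $\lambda_1^3/(\lambda_1^3+t^3)$, where $\lambda_1=\lambda_1(L)$. Hence $\sum_Jp_J\ge\lambda_1^2$. The mean message length $\bar c/\sum_Jp_J$ is therefore at most $\operatorname{sr}(L)$.

Conversely, take $X=L^2$ and $\Sigma=\sigma^2L^3/\operatorname{tr}(L^2)$. For every family whose costs equal the numbers of rows, $h=\operatorname{tr}(L^2)/\sigma^2$. Thus $V\ge\sigma^2\operatorname{tr}(L^2)$.

**Part 2.** Choose $p$ to maximize $p\lambda_p(L)^2$. Then $p\lambda_p(L)^2\ge\operatorname{tr}(L^2)/(1+\ln d)$, and so $p\ge d^{1/(2a)}$. Let $U$ consist of the top $p$ eigenvectors of $L$, so that $q=\lambda_p(L)$.

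Use the function (7) with noise $\sigma p^{-1/2}L^{1/2}U\zeta$, whose covariance lies in $\mathcal K_\sigma$. Then $g$ is a fixed linear image of
$$Y=\frac{\sqrt{p\Delta}}{2\ell\sigma}\nabla P+\zeta.$$
Any $k$ linear functionals of $g$ are determined by an orthogonal projection of $Y$ of rank at most $k$. A $b$-bit function of $g$ is a $b$-bit function of $Y$; if it is randomized, we give its coins to the player. In both cases we may take $\varpi=p\Delta/\sigma^2$. Now (8) gives the claim.

**Part 3.** The family contains all single coordinates, so
$$h(X,\Sigma)\ge\frac{\operatorname{tr}(XL^{-1}X)}{\operatorname{tr}\Sigma}\ge\frac{\lambda_1(X)^2}{\sigma^2\lambda_1(L)^2}.$$
If $\operatorname{tr}(X)^2/h\ge V/2\ge\sigma^2\operatorname{tr}(L^2)/2$, it follows that $\operatorname{tr}(X)^2/\lambda_1(X)^2\ge\operatorname{sr}(L)/2$. ∎

**The example.** Here $\operatorname{tr}(L^2)=2d+2\sqrt d$. Put $u=\mathbf 1/\sqrt d$ and $\Sigma_1=\sigma^2(1+\sqrt d)uu^\top\in\mathcal K_\sigma$.

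Consider a feasible design with $D_JS_J=DT_J$, where $T_J$ is diagonal and supported on $J$, and $\sum_Jp_JT_J=I$. Feasibility gives $\|Dv\|\ge\|v\|$ for all $v$. Put $\pi_i=\sum_{J\ni i}p_J$, so that $\sum_i\pi_i=\bar c$. By Cauchy–Schwarz,
$$u^\top Hu\ge\sum_Jp_J\|T_Ju\|^2\ge\frac1d\sum_i\frac1{\pi_i}\ge\frac d{\bar c}.$$
The value is thus at least $\bar c\operatorname{tr}(H\Sigma_1)\ge\sigma^2d^{3/2}$.

For single coordinates, apply Theorem 2 with $X=I$, $r=d$ and $\Sigma=\frac12(\Sigma_1+\sigma^2I/d)$. For this pair $h\le2\sqrt d/\sigma^2$.

### D.2 Proof of Theorem 4

Let $Y\succeq0$ maximize $\sum_i\ln Y_{ii}$ subject to $\operatorname{tr}(L^{-1}Y)\le d$. First-order optimality gives $\operatorname{tr}(\operatorname{diag}(Y)^{-1}Y')\le d$ for every feasible $Y'$. Hence $\operatorname{diag}(Y)\succeq L$.

For any diagonal $\Lambda'\succeq L$ we have $\operatorname{tr}(\Lambda'^{-1}\operatorname{diag}Y)=\operatorname{tr}(\Lambda'^{-1}Y)\le d$. By the AM–GM inequality, $\det\operatorname{diag}Y\le\det\Lambda'$, with equality only if the two matrices coincide. So $\Lambda=\operatorname{diag}Y$.

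Put
$$X=L^{1/2}(L^{-1/2}\Lambda L^{-1/2})^{1/2}L^{1/2},\qquad\Sigma_\delta=\frac{\sigma^2}d\big((1-\delta)Y+\delta L\big)\in\mathcal K_\sigma.$$
Then $XL^{-1}X=\Lambda$, $\det(X)^{1/d}=\sqrt\nu$, and $h(X,\Sigma_\delta)\le d/((1-\delta)\sigma^2)$.

**Part 1.** If $\det Q=1$, then AM–GM gives $\operatorname{tr}(QX)\ge d\sqrt\nu$. Letting $\delta\to0$ shows $V\ge d\sigma^2\nu$.

The matrix $Q_*=\sqrt\nu X^{-1}$ has determinant 1 and solves $Q_*LQ_*=\nu\Lambda^{-1}$. The design $p_i=1$, $D_i=Q_*e_i$ has $A=Q_*$, $\bar c=d$ and $H=\nu\Lambda^{-1}\preceq\nu L^{-1}$. Its value is at most $d\sigma^2\nu$.

**Part 2.** Since $Y\preceq dL$, we have $L\preceq\Lambda\preceq d\lambda_1(L)I$. So $\tilde X$ has condition number at most $d^{(1+a)/2}$. With Assumption 4, this gives $\lambda_1(QX)\le d^{2a}\lambda_d(QX)$.

For $r=\lceil d/\ln d\rceil$ it follows that
$$\nu^{d/2}=\det(QX)\le d^{2ar}\lambda_r(QX)^d.$$
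Hence $\lambda_r(QX)\ge e^{-4a}\sqrt\nu$. Apply Theorem 2 with $\Sigma_{1/2}$. ∎

### D.3 Proof of Proposition 1

**Upper bound.** A normalized design satisfies $H\preceq(W/\sigma^2)L^{-1}$. Smoothness along the step $-L^{-1}\nabla f_\xi(x)$ gives $\|\nabla f_\xi(x)\|_{L^{-1}}^2\le2(f_\xi(x)-f_\xi^{\inf})$.

Put $\delta_k=\mathbb Ef(x^k)-f^{\inf}$. As in [10, 11], a feasible design satisfies
$$\delta_{k+1}\le\Big(1+\frac{\gamma^2W}{\sigma^2}\Big)\delta_k-\gamma\,\mathbb E\|\nabla f(x^k)\|_Q^2+\gamma^2W.$$
Choose $\gamma$ with $\gamma^2WK=\Delta$. Then $\gamma^2WK/\sigma^2\le\frac12$, so $\delta_k\le2\sqrt e\,\Delta\le4\Delta$ for $k\le K$. Summing gives
$$\mathbb E\|\nabla f(\hat x)\|_Q^2\le\frac{4\Delta}{\gamma K}=4\sqrt{\frac{W\Delta}K}.$$
Take $K=\lceil16W\Delta/\varepsilon^4\rceil$ and let $W\downarrow V$.

**Lower bounds.** In both cases the range of $U$ is invariant under $\tilde Q$. This is immediate in Theorem 3. In Theorem 4 it holds because $\tilde Q_*=\sqrt\nu\tilde X^{-1}$.

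Add $\frac1{4\ell}\|(I-UU^\top)L^{1/2}x\|^2$ to the function (7). The added gradient is known to the player and is $Q$-orthogonal to the original gradient. Assumption 1 still holds, so the lower-bound proofs are unchanged.

Now $|f(x)-x^\top Lx/(4\ell)|\le\Delta/2$. Put $f_\xi(x)=f(x)+\langle\xi,x\rangle$, where $\xi$ is the Gaussian noise used before, divided by $\sqrt{2\ell}$. Each $f_\xi$ is $L$-matrix-smooth, and
$$f^{\inf}-\mathbb Ef_\xi^{\inf}\le\Delta+\ell\,\mathbb E\|\xi\|_{L^{-1}}^2\le\Delta+\frac{\sigma^2}2\le\Delta^{\inf}.$$
The smaller noise multiplies all prices by $2\ell$, which changes only $c_a$. ∎
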